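# Efficient separation of sparse functional associations from hidden cancer subtypes, with few exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutually exclusive alterations may be associated with a quantitative target because they share a function, or only because they mark tumour subtypes in which the target differs. We show that, in a sparse linear model with many targets, the two explanations can be separated without subtype labels. The number of exceptions does not grow with the size of the screen.

We observe $n$ alterations and $T$ targets in $m$ samples. Each target is a linear function of at most $k$ alterations, plus a bounded effect of $r$ hidden subtypes and subgaussian noise. Each alteration acts on at most $\Delta$ targets. We give a polynomial-time algorithm whose confidence intervals for the effects are simultaneously valid for all but $O(r\Delta)$ targets, *whatever the joint distribution of alterations and subtypes*. Suppose also that the effect matrix and the inverse within-subtype covariance of the alterations have columns of bounded $\ell_1$ norm. Then the intervals of these targets have length $O(\sqrt{r\log(nT)/m})$ for all but $O(rk)$ alterations. The order $r\Delta$ is optimal. Under the planted clique conjecture, the factor $\sqrt r$ is necessary for efficient algorithms up to logarithms, on instances with $m=n^6$. The same method separates a low-rank matrix from a row- and column-sparse one, outside few rows and columns, with no incoherence assumption.

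## Introduction

Alterations in one cancer pathway tend to be mutually exclusive, since any one of them suffices to perturb the pathway [2]. If the pathway controls a measurable phenotype, the samples covered by these alterations should also stand out in that phenotype. REVEALER [3] and UNCOVER, the method of Sarto Basso, Hochbaum and Vandin [1], search for sets with both properties. UNCOVER is fast enough to screen thousands of targets.

The conclusion of [1] identifies an assumption behind both methods: that exclusivity reflects function, although it can also reflect subtypes. There is evidence that subtypes explain much of the exclusivity seen in tumours [4]. Association with a target has the same ambiguity. A target that depends only on subtype is associated with the markers of that subtype, and permuting it across all samples does not correct for this. A single subtype can thus produce discoveries for arbitrarily many targets.

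Known subtypes can be handled by stratification. We ask what is possible when they are unknown, and may be rare, poorly separated, or impossible to identify. The answer is that the damage can be confined to a number of targets proportional to the number of subtypes.

### Related work

Tests of exclusivity such as WExT [5] and WeSME [6] account for the mutation rates of genes and samples, but not for arbitrary hidden subtypes. The recovery guarantee in [1] assumes that alterations outside the planted set are independent of everything else.

Surrogate variable methods [7] estimate hidden factors and then adjust for them. Guarantees for this approach [8] and for deconfounded sparse regression [9] require factors that are strong and spread over many variables. For mixtures of graphical models, Anandkumar et al. [10] recover the graph under rank conditions, and Mazaheri et al. [11] recover causal structure for generic parameters.

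Algebraically, the task is to separate a sparse matrix from a low-rank one. The standard guarantees for robust principal component analysis [12–14] and latent variable graphical models [15] assume that the low-rank part is *incoherent*, that is, not concentrated on few coordinates. These works obtain complete recovery under conditions on the hidden structure. We drop those conditions and determine the order of the resulting loss. The closest precedents we know in this respect are partial matrix completion without incoherence [16], where the missing positions are known, and list-decodable sparse mean estimation [17].

Several ingredients come from elsewhere. Cancelling hidden factors with other rows and columns underlies synthetic controls [18, 19] and proxy variables [20]. Our constraints on approximate inverse covariances follow [21, 22]. The counting in Lemma 2 is related to the uniform sampling argument of [23], and the conversion of edges into Gaussians follows [24, 25].

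### Our contribution

First, we give an algorithm, DUEL (Deconfounding Using Equalizing Linear contrasts), that brackets each effect between the values of two zero-sum games. It never estimates the subtypes. In the sparse linear model below, its intervals are valid outside $200r\Delta$ targets for every distribution of alterations and subtypes. For those valid targets they are also short, for all but $200rk$ of the alterations that are not nearly collinear with others within subtypes (Theorem 1).

Second, the same games estimate a sparse within-subtype inverse covariance, which addresses exclusivity itself (Theorem 2). They also give a partial sparse plus low-rank decomposition with no assumption of incoherence, conditioning or magnitude (Theorem 3).

Third, we prove that order $r\Delta$ exceptional targets are unavoidable (Proposition 1). Assuming planted clique is hard, the dependence of the accuracy on $r$ is also optimal up to logarithms for efficient algorithms, in a regime with polynomially many samples (Theorem 4).

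## Materials and methods

### DUEL: Deconfounding using equalizing linear contrasts

#### Computational problem

The samples are $m$ independent copies of $(X,Y,Z)$. We observe the alterations $X\in[-1,1]^n$, usually binary, and the targets $Y\in\mathbb R^T$. The square-integrable vector $Z\in\mathbb R^r$ is hidden. For $r$ subtypes, $Z$ is the indicator vector of the subtype, but continuous covariates are allowed too. The targets satisfy
$$Y_t=\sum_{g=1}^n\beta_{gt}X_g+h_t\cdot Z+\xi_t. \tag{1}$$
If $H$ is a mutually exclusive set, the indicator that a sample is covered by $H$ equals $\sum_{g\in H}X_g$. A target that responds to coverage by $H$ is therefore a special case of (1).

We make two assumptions, with $r,k,\Delta\ge1$.

- **(A1)** Each column of $\beta$ has at most $k$ nonzero entries and $\ell_1$ norm at most $b$. Each row has at most $\Delta$ nonzero entries.
- **(A2)** $|h_t\cdot Z|\le1$ for all $t$, and $\mathbf E[e^{v\cdot\xi}\mid X,Z]\le e^{\|v\|_2^2/2}$ for all $v\in\mathbb R^T$.

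The noise condition holds, for example, for independent standard Gaussians. The joint law of $(X,Z)$ is unrestricted.

**Problem.** Given the observed samples and the bounds $r,k,\Delta,b$, find simultaneous confidence intervals for the entries of $\beta$.

Even with subtype labels, the effect of an alteration cannot in general be estimated if it duplicates another alteration or a subtype. Let $\tilde X$ be the residual of the population least-squares regression of $X$ on $Z$, and let $\Gamma=\mathbf E[\tilde X\tilde X^\top]$. For subtypes, $\Gamma$ is the average within-subtype covariance. Fix a tuning parameter $\kappa>0$. Call $g$ *resolvable* if there is a vector $\omega_g$ with
$$\Gamma\omega_g=e_g,\qquad \|\omega_g\|_1\le\kappa,$$
where $e_g$ is a standard basis vector. If $\Gamma$ is invertible, $\omega_g$ is a column of $\Gamma^{-1}$.

For $\delta\in(0,1)$, let $R$ be the least odd integer that is at least $50\ln(2nT/\delta)$. Set
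$$\ell=\ln\frac{8R(n+T)^2}{\delta},\qquad \rho=1+\sqrt{2r},\qquad \mu=4\sqrt{\frac{\kappa\ell}{m}},\qquad \lambda=\rho\mu(b+2)+2\rho\kappa\sqrt{\frac{\ell}{m}}.$$

**Theorem 1.** *Assume (A1), (A2) and $m\ge\rho^2\kappa\ell$. There are a set $I$ of at most $200rk$ alterations and a set $J$ of at most $200r\Delta$ targets, which depend on the model but not on the sample, with the following property. DUEL runs in polynomial time and returns intervals $C_{gt}$ such that, with probability at least $1-\delta$, for all $g$ and $t$:*

*(a) if $t\notin J$, then $\beta_{gt}\in C_{gt}$;*

*(b) if $g$ is resolvable and $g\notin I$, then $\beta_{gt}\in C_{gt}$;*

*(c) if both conditions hold, then $C_{gt}\subseteq[\beta_{gt}-2\lambda,\beta_{gt}+2\lambda]$.*

For constant $b$ and $\kappa$ we have $\lambda=O(\sqrt{r\log(nT/\delta)/m})$. Part (a) does not require any alteration to be resolvable.

#### Game formulation

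For an index $i$ and a set $P$ of indices, called a *pool*, define
$$V(i,P)=\{e_i+d:\ \operatorname{supp}d\subseteq P\setminus\{i\},\ \|d\|_1\le\sqrt{2r}\}.$$
Every vector in this set has $\ell_1$ norm at most $\rho$. Write $\hat{\mathbf E}$ for the sample average, and let $\hat\Sigma=\hat{\mathbf E}[XX^\top]$ and $\hat M=\hat{\mathbf E}[XY^\top]$. For a pool $A$ of alterations, define
$$U(g,A)=\{u:\ \|u\|_1\le\rho\kappa,\ \|\hat\Sigma u-d\|_\infty\le\mu\text{ for some }d\in V(g,A)\}.$$

To estimate $\beta_{gt}$, one player picks a combination $u\in U(g,A)$ of alterations. The other picks a combination $v\in V(t,B)$ of targets, for a pool $B$ of targets. The payoff is $u^\top\hat Mv$.

We will show that each player usually has a strategy that cancels the subtypes and holds the payoff near $\beta_{gt}$ against every reply. We need not find this strategy, because its existence already constrains the value of the game.

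#### Algorithm

**Algorithm 1 (DUEL).**

1. Repeat the following for $R$ independent rounds.
   - Put each alteration in $A$ with probability $1/(10k)$ and each target in $B$ with probability $1/(10\Delta)$, all independently.
   - For each pair $(g,t)$, with $U=U(g,A)$ and $V=V(t,B)$, compute
   $$\theta=\max_{u\in U}\min_{v\in V}u^\top\hat Mv,\qquad \theta'=\min_{u\in U}\max_{v\in V}u^\top\hat Mv.$$
   - Record the *low value* $\min(\theta,\theta')$ and the *high value* $\max(\theta,\theta')$. If a strategy set is empty, record $-\infty$ and $+\infty$.
2. Let $\theta^-_{gt}$ and $\theta^+_{gt}$ be the medians of the low and the high values.
3. Return $C_{gt}=[\theta^-_{gt}-\lambda,\ \theta^+_{gt}+\lambda]$.

Both strategy sets are projections of polytopes with polynomially many constraints. Dualizing the inner optimization turns each game into one linear program, so DUEL solves $2nTR$ linear programs of polynomial size.

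The analysis uses three lemmas. Given vectors $h_s\in\mathbb R^r$, say that $t$ is *replaceable by* a set $P\not\ni t$ if
$$h_t=\sum_{s\in P}c_sh_s\quad\text{for some $c$ with }\|c\|_2\le1,\ \|c\|_1\le\sqrt{2r}.$$

**Lemma 1.** *In any finite index set $F$, fewer than $2r$ elements $t$ are not replaceable by $F\setminus\{t\}$.*

*Proof.* Suppose there are $2r$ such elements. The linear dependencies among their vectors form a subspace of $\mathbb R^{2r}$ of dimension at least $r$. Its orthogonal projection $\Pi$ has trace at least $r$, so $\Pi_{tt}\ge1/2$ for some $t$. The dependency $v=\Pi e_t/\Pi_{tt}$ has $v_t=1$ and $\|v\|_2^2=1/\Pi_{tt}\le2$. Its other $2r-1$ coordinates have $\ell_2$ norm at most $1$, and hence $\ell_1$ norm at most $\sqrt{2r}$. So $t$ is replaceable, a contradiction. ∎

Lemma 1 does not involve the lengths of the vectors or the angles between them. This is why no condition on the strength or separation of the subtypes appears in our results.

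The pools ensure that cancelling the subtypes does not disturb the effect being estimated. Let $\beta$ be any matrix with at most $k$ nonzero entries per column and $\Delta$ per row. Attach a vector $h_t\in\mathbb R^r$ to every column, and a vector $a_g\in\mathbb R^r$ to every row in some set $G_0$. In a given round:

- A column is *clean* if it vanishes on the rows in $A$. A row is *clean* if it vanishes on the columns in $B$.
- $B^\circ$ is the set of clean columns in $B$, and $A^\circ$ is the set of clean rows in $A\cap G_0$.
- Column $t$ is *served* if it is clean and replaceable by $B^\circ\setminus\{t\}$. Row $g\in G_0$ is *served* if it is clean and replaceable by $A^\circ\setminus\{g\}$, with respect to the vectors $a_g$.

A served column $t$ has a *contrast*: a vector $v\in V(t,B)$, supported on clean columns, with $\|v\|_2^2\le2$ and $\sum_sv_sh_s=0$. A served row $g$ likewise has a contrast $c\in V(g,A)$, supported on clean rows of $G_0$, with $\|c\|_2^2\le2$ and $\sum_ic_ia_i=0$. We fix the contrasts as functions of the model and the pools.

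If $t$ is served with contrast $v$ and $g$ is clean, then
$$d^\top\beta v=\beta_{gt}\quad\text{for all }d\in V(g,A). \tag{2}$$
Indeed, $\beta v$ vanishes on $A$ because $v$ is supported on clean columns, and $(\beta v)_g=\beta_{gt}$ because row $g$ vanishes on $B$. Symmetrically, if $g$ is served with contrast $c$ and $t$ is clean, then
$$c^\top\beta v=\beta_{gt}\quad\text{for all }v\in V(t,B). \tag{3}$$

**Lemma 2.** *There are fixed sets $I\subseteq G_0$ and $J$, with $|I|\le200rk$ and $|J|\le200r\Delta$, such that with probability at least $1-\delta/2$ the following hold for all $g,t$.*

*(a) If $t\notin J$, then in a majority of rounds $t$ is served and $g$ is clean.*

*(b) If $g\in G_0\setminus I$, then in a majority of rounds $g$ is served and $t$ is clean.*

*(c) If both conditions hold, then in a majority of rounds both are served.*

*Proof.* Let $\pi_t$ be the probability that $t$ is clean but not served in one round. This event depends only on $A$ and $B\setminus\{t\}$, so it is independent of the event $t\in B$. By Lemma 1,
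$$\sum_t\frac{\pi_t}{10\Delta}=\mathbf E\,\#\{t\in B^\circ:\ t\text{ is not replaceable by }B^\circ\setminus\{t\}\}\le2r.$$
Thus $J=\{t:\pi_t>0.1\}$ has at most $200r\Delta$ elements. Define $I$ in the same way among the rows of $G_0$.

By a union bound, any given row or column fails to be clean with probability at most $0.1$. Hence each event in (a)–(c) has probability at least $0.6$ in each round. By Hoeffding's inequality, it fails to occur in a majority of rounds with probability at most $e^{-R/50}\le\delta/(2nT)$. The event in (c) implies the other two, so at most one event is needed for each pair. A union bound over the pairs finishes the proof. ∎

Call a strategy an *equalizer for $x$* if its payoff lies in $[x-\lambda,x+\lambda]$ against every strategy of the opponent.

**Lemma 3.** *If at least one player has an equalizer for $x$ in a majority of rounds, then $\theta^-\le x+\lambda$ and $\theta^+\ge x-\lambda$. If both have one in a majority of rounds, then $\theta^-,\theta^+\in[x-\lambda,x+\lambda]$.*

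*Proof.* Consider a round with nonempty strategy sets. An equalizer in $V$ gives $\theta\le x+\lambda$ and $\theta'\ge x-\lambda$. An equalizer in $U$ gives $\theta\ge x-\lambda$ and $\theta'\le x+\lambda$. In either case the low value is at most $x+\lambda$ and the high value is at least $x-\lambda$. These two bounds are trivial if a strategy set is empty. If both equalizers exist, both values are within $\lambda$ of $x$. Any bound that holds in a majority of rounds holds for the median. ∎

#### Statistical significance

*Proof of Theorem 1.* Apply Lemma 2 with the vectors $h_t$ of (1), with $G_0$ the set of resolvable alterations, and with
$$a_g=\mathbf E[(\omega_g\cdot X)Z].$$
Condition on pools for which its conclusion holds. The contrasts are now fixed, and the sample is independent of them.

*Row contrasts.* For a row contrast $c$, let $u_c=\sum_ic_i\omega_i$ and $\phi=u_c\cdot X$. Then $|\phi|\le\|u_c\|_1\le\rho\kappa$. Also $\mathbf E[\phi Z]=\sum_ic_ia_i=0$, so $\phi=u_c\cdot\tilde X$ almost surely. It follows that
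$$\mathbf E[X\phi]=\Gamma u_c=c,\qquad \mathbf E[\phi^2]=u_c\cdot c\le2\kappa. \tag{4}$$
To see the inequality, note that the matrix with entries $\omega_i^\top\Gamma\omega_j=\omega_i(j)$, for $i,j\in G_0$, is symmetric with absolute row sums at most $\kappa$. Its operator norm is therefore at most $\kappa$, and $\|c\|_2^2\le2$.

*Concentration.* Consider the following bounds, for every row contrast $c$, column contrast $v$, alteration $i$ and target $s$:
$$|(\hat\Sigma u_c-c)_i|\le\mu,\qquad |\hat{\mathbf E}[\phi\,(h_s\cdot Z)]|\le\mu, \tag{5}$$
$$|\hat{\mathbf E}[\phi\,\xi_s]|\le\sqrt{2\hat{\mathbf E}[\phi^2]\,\ell/m},\qquad |\hat{\mathbf E}[X_i\,(v\cdot\xi)]|\le2\sqrt{\ell/m}. \tag{6}$$

The variables $X_i\phi$ and $\phi\,(h_s\cdot Z)$ have means $c_i$ and $0$. Each has absolute value at most $\rho\kappa$ and second moment at most $2\kappa$. By Bernstein's inequality, except with probability $2e^{-\ell}$, its sample average deviates from its mean by at most
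$$2\sqrt{\kappa\ell/m}+\tfrac43\rho\kappa\ell/m\le\mu,$$
where we used $m\ge\rho^2\kappa\ell$. Each bound in (6) also fails with probability at most $2e^{-\ell}$, by (A2) applied conditionally on all values of $X$ and $Z$.

There are at most $R(n^2+3nT)\le2R(n+T)^2$ bounds. All of them hold with probability at least $1-\delta/2$, and we assume this from now on. Since $\rho\mu\le4$, (4) and (5) give
$$\hat{\mathbf E}[\phi^2]=u_c^\top\hat\Sigma u_c\le2\kappa+\rho\kappa\mu\le6\kappa.$$
Hence $|\hat{\mathbf E}[\phi\,\xi_s]|\le\mu$ for all $s$.

*Equalizers.* By (1), the payoff is
$$u^\top\hat Mv=(\hat\Sigma u)^\top\beta v+\hat{\mathbf E}\Big[(u\cdot X)\sum_sv_s\,h_s\cdot Z\Big]+\hat{\mathbf E}[(u\cdot X)(v\cdot\xi)]. \tag{7}$$
By (A1), $\|\beta v\|_1\le\rho b$ for every $v\in V(t,B)$.

Suppose $t$ is served with contrast $v$ and $g$ is clean. Take any $u\in U(g,A)$, with its witness $d\in V(g,A)$. By (2), the first term of (7) is within $\rho\mu b$ of $\beta_{gt}$. The second term is zero. By (6), the third has absolute value at most $2\rho\kappa\sqrt{\ell/m}$. So $v$ is an equalizer for $\beta_{gt}$.

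Suppose $g$ is served with contrast $c$ and $t$ is clean. By (5), $u_c\in U(g,A)$ with witness $c$. Take any $v\in V(t,B)$. By (3), the first term of (7) is within $\rho\mu b$ of $\beta_{gt}$. Each of the other two terms has absolute value at most $\|v\|_1\mu\le\rho\mu$. So $u_c$ is an equalizer for $\beta_{gt}$.

Lemmas 2 and 3 now give (a), (b) and (c). ∎

## Results and discussion

### Recovery of the alteration sets

Let $H_t=\{g:\beta_{gt}\ne0\}$, and report $\hat H_t=\{g:0\notin C_{gt}\}$.

**Corollary 1.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$, all but $200r\Delta$ targets satisfy $\hat H_t\subseteq H_t$. Suppose also that every alteration with a nonzero effect is resolvable, and that every nonzero effect exceeds $2\lambda$ in absolute value. Then, on the same event, all but $200r\Delta(k+1)$ targets satisfy $\hat H_t=H_t$.*

*Proof.* Part (a) gives the inclusion for $t\notin J$. Part (c) gives equality if $H_t$ also avoids $I$. At most $\Delta|I|$ of the sets $H_t$ meet $I$. ∎

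For effects of size at least $\varepsilon\le1$, it suffices to have $O(r\kappa(\kappa+b^2+1)\varepsilon^{-2}\ell)$ samples. This is linear in the number of subtypes and logarithmic in the size of the screen.

Imperfect exclusivity can be tolerated. Suppose (1) contains a further term $D_t$ with $\hat{\mathbf E}|D_t|\le\eta$ for all $t$, such as a correction for samples covered more than once. Every payoff changes by at most $\rho^2\kappa\eta$, so Theorem 1 holds with this amount added to $\lambda$.

### Exclusivity within subtypes

The same games test whether negative dependence between two alterations persists within subtypes. If $\Omega=\Gamma^{-1}$ exists and $g\ne t$ are alterations, then $-\Omega_{gt}$ has the sign of their partial correlation after adjusting for $Z$ and all other alterations. Estimating $\Omega$ is the analogue, for bounded variables, of latent variable graphical model selection [15].

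**Theorem 2.** *Suppose $\Gamma$ is invertible and each column of $\Omega$ has at most $k$ nonzero entries and $\ell_1$ norm at most $\kappa$. Define $R,\ell,\mu$ with $T=n$, let $\lambda=\rho\kappa\mu$, and assume $m\ge\rho^2\kappa\ell$. There are sets $I,J$ of at most $200rk$ alterations each, and a polynomial-time algorithm using only $X$, such that the following holds with probability at least $1-\delta$. For all $g,t$, the algorithm's interval contains $\Omega_{gt}$ if $g\notin I$ or $t\notin J$, and lies within $2\lambda$ of $\Omega_{gt}$ if both conditions hold.*

*Proof.* Run Algorithm 1 with $\Delta=k$, payoff matrix $\hat\Sigma$, and strategy sets $U(g,A)$ and $U(t,B)$. Apply Lemma 2 to $\Omega$, attaching $a_i=\mathbf E[(\omega_i\cdot X)Z]$ to both row $i$ and column $i$. As before, with probability at least $1-\delta/2$ the first bound in (5) holds for all row and column contrasts.

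If $t$ is served with contrast $c$, then $\Omega c\in U(t,B)$. Suppose also that $g$ is clean, and let $u\in U(g,A)$ have witness $d$. By (2),
$$u^\top\hat\Sigma\,\Omega c=\Omega_{gt}+(\hat\Sigma u-d)^\top\Omega c.$$
The last term is at most $\mu\rho\kappa$ in absolute value, so $\Omega c$ is an equalizer for $\Omega_{gt}$. The case of a served row is symmetric. Lemma 3 concludes the proof. ∎

### Comparison with robust principal component analysis

**Theorem 3.** *Let $M=L+S+E$ be an $n\times T$ matrix, where $L$ has rank at most $r$, and $S$ has at most $k$ nonzero entries per column and $\Delta$ per row. There are sets $I$ of at most $200rk$ rows and $J$ of at most $200r\Delta$ columns with the following property. Given $M,r,k,\Delta,\delta$, a randomized polynomial-time algorithm returns $\hat S$ such that, with probability at least $1-\delta$,*
$$|\hat S_{gt}-S_{gt}|\le6r\max_{i,s}|E_{is}|\qquad\text{for all }g\notin I,\ t\notin J.$$

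*Proof.* Write $L_{gt}=a_g\cdot h_t$ with $a_g,h_t\in\mathbb R^r$, and apply Lemma 2 to $S$. Run steps 1 and 2 of Algorithm 1 with payoff matrix $M$ and strategy sets $V(g,A)$ and $V(t,B)$. Return $\hat S_{gt}=\theta^-_{gt}$.

A column contrast satisfies $Lv=0$, and a row contrast satisfies $c^\top L=0$. By (2) and (3), when $g$ and $t$ are both served, their contrasts are equalizers for $S_{gt}$ with $\lambda=\rho^2\max|E_{is}|$. Apply Lemma 3 and $\rho^2\le6r$. ∎

Without noise, recovery outside the exceptional rows and columns is exact. Unlike [12–14], the theorem places no condition on $L$ beyond its rank.

Exceptions on this scale are then necessary. A matrix made of $r$ disjoint all-ones blocks of size $k\times\Delta$ can be either $L$ or $S$. An output that is correct for both readings must, over the two readings, give up all rows or all columns of every block. So one reading has at least $rk/4$ exceptional rows or $r\Delta/4$ exceptional columns.

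### Tightness of the bounds

The number of exceptional targets in Theorem 1 is optimal up to a constant factor. This holds with unlimited time and data, and with any fixed allowance of exceptional alterations.

**Proposition 1.** *Let $r\ge2$ be a power of two, $b=k$ and $\kappa=4k$. Let $F_1,F_2$ be integers that do not depend on $n,T$. Suppose that for all $n,T$ some procedure, with some sample size, has the following guarantee in every model with at most $r$ subtypes satisfying (A1) and (A2). With probability at least $0.9$, there are sets with $|I|\le F_1$ and $|J|\le F_2$ such that every interval $C_{gt}$ with $t\notin J$ contains $\beta_{gt}$, and has length less than $1$ if $g\notin I$ is resolvable. Then $F_2\ge(r-1)\Delta$.*

For the accuracy we use the *planted clique conjecture*. It states that, for every fixed $\gamma<1/2$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a random clique of size $\lceil N^\gamma\rceil$ added, with success probability at least $2/3$ under each hypothesis for all large $N$.

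**Theorem 4.** *Assume the planted clique conjecture and fix $0<\alpha<\gamma<1/2$. Let $n=T=N$, $m=N^6$, $r=2\lceil N^\alpha\rceil$, $k=\Delta=b=1$ and $\kappa=6$. Consider the models with binary alterations, all resolvable, and at most $r$ subtypes that satisfy (A1) and (A2). No polynomial-time algorithm achieves the following in all these models for all large $N$: with probability at least $0.9$, it estimates every $\beta_{gt}$, outside at most $N^\gamma/8$ alterations and $N^\gamma/8$ targets, with error less than*
$$\varepsilon=\frac{1}{100\ln N}\sqrt{\frac rm}.$$

On these instances DUEL has error $O(\sqrt{r\ln N/m})$ with only $O(N^\alpha)$ exceptions. Its accuracy is therefore optimal among efficient algorithms up to a factor $O(\ln^{3/2}N)$. Both proofs are in the Supplementary Material.

## Conclusion

In a screen with sparse linear effects, hidden subtypes need to invalidate the findings for only $\Theta(r\Delta)$ targets, however they are related to the alterations. Linear programming attains this bound without identifying the subtypes. The many targets that UNCOVER made it practical to analyze serve as controls for one another.

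The results are theoretical, and we have not evaluated DUEL on data. The constant $200$ is too large to give a useful numerical guarantee for the screen analyzed in [1], and the algorithm does not identify the exceptional sets. We do not claim optimal dependence on $b$ and $\kappa$, and Theorem 4 leaves open the best dependence on $r$ when $m$ is smaller than $n$.

## Supplementary Material

### Proof of Proposition 1

Write $r=2^j$ and $N=10(F_1+F_2+1)$. In each sample, draw independent uniform vectors $z_1,\dots,z_N\in\mathbb F_2^j$. For every $i$ and every nonzero $a\in\mathbb F_2^j$, create a module of $k$ alterations and $\Delta$ targets, governed by the bit $a\cdot z_i$. If the bit is $1$, one of the $k$ alterations is present, chosen uniformly and independently. Otherwise none is present. Each target equals the bit plus independent standard Gaussian noise. The $r-1$ modules with index $i$ form *group $i$*. We give $N+1$ models for this one distribution.

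In model $0$ there is a single subtype, and $\beta_{gt}=1$ when $g$ and $t$ belong to the same module. The module bits are pairwise independent, so $\Gamma$ is block diagonal. Each block is
$$\frac1{2k}\mathrm{Id}-\frac1{4k^2}\mathbf 1\mathbf 1^\top,\qquad\text{with inverse}\qquad 2k\,\mathrm{Id}+2\,\mathbf 1\mathbf 1^\top.$$
Every alteration is therefore resolvable with $\kappa=4k$.

In model $i\ge1$ the subtype is $z_i$. The targets of group $i$ have zero columns in $\beta$, and their bits are subtype effects. The other groups are as in model $0$. All these models satisfy (A1) and (A2).

Call a group *reported* if each of its targets has an interval that excludes $0$. By the guarantee in model $0$, with probability at least $0.9$ all but $F_1+F_2$ groups are reported. Hence some group $i$ is reported with probability at least $0.8$. The data have the same law in model $i$. With probability at least $0.7$, therefore, group $i$ is reported and the guarantee of model $i$ holds. On that event all $(r-1)\Delta$ targets of the group belong to $J$. ∎

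### Proof of Theorem 4

Let $K=\lceil N^\gamma\rceil$ and $s=r/2$. Draw a uniform sign matrix $\sigma\in\{\pm1\}^{s\times N}$ and put $G=\sigma^\top\sigma/s$. Then $G_{tt}=1$. By Hoeffding's inequality, with probability $1-o(1)$ all off-diagonal entries satisfy $G_{gt}^2\le6\ln N/s$. Fix such a matrix.

*The models.* Let $Q\subseteq\{1,\dots,N\}$ be empty or of size $K$. Let $X$ be uniform on $\{0,1\}^N$, let $x=2X-\mathbf 1$, and let $\xi$ be independent standard Gaussian noise. The subtype is a pair $(a,\zeta)\in\{1,\dots,s\}\times\{\pm1\}$, drawn given $X$ with probability
$$\frac1r\Big(1+\frac{\zeta}{2K}\sum_{g\in Q}\sigma_{ag}x_g\Big).$$
Define the model $\mathcal M_Q$ by
$$Y_t=\varepsilon x_t+\xi_t\quad(t\notin Q),\qquad Y_t=2K\varepsilon\zeta\sigma_{at}+\xi_t\quad(t\in Q).$$
Thus $\beta_{tt}=2\varepsilon$ for $t\notin Q$, and all other effects vanish. The constant $-\varepsilon$ in $\varepsilon x_t$ is absorbed into $h_t$. Assumptions (A1) and (A2) hold for large $N$.

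The subtype is uniformly distributed. Given the subtype, $x_g$ has mean $\zeta\sigma_{ag}/(2K)$ for $g\in Q$ and mean zero otherwise. Hence
$$\Gamma=\tfrac14\big(\mathrm{Id}-G_Q/(4K^2)\big),$$
where $G_Q$ equals $G$ on $Q\times Q$ and is zero elsewhere. By the Neumann series, the columns of $\Gamma^{-1}$ have $\ell_1$ norm at most $4/(1-1/(4K))<6$. So all alterations are resolvable.

*A Gaussian approximation.* Let $W$ have unit diagonal, entries $G_{gt}$ for distinct $g,t\in Q$, and zeros elsewhere. Summing over the subtypes gives $\mathbf E[Y\mid X]=\varepsilon Wx$. Given $X$, we can therefore write $Y=\varepsilon Wx+D+\xi$, where $D$ is centered, independent of $\xi$, and satisfies $\|D\|_2\le4K^{3/2}\varepsilon\le1$.

Let $D'$ be a conditionally independent copy of $D$. The $\chi^2$ divergence of the law of $D+\xi$ from that of $\xi$ is
$$\mathbf E\,e^{D\cdot D'}-1\le\mathbf E(D\cdot D')^2\le256K^6\varepsilon^4,$$
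since $e^y\le1+y+y^2$ for $|y|\le1$. Over $m$ samples, the Kullback–Leibler divergence is at most $256mK^6\varepsilon^4=O(K^6r^2/m)=o(1)$. By Pinsker's inequality, it suffices to simulate $m$ samples from
$$Y=\varepsilon Wx+\xi, \tag{8}$$
given a graph whose planted clique is $Q$, with $Q=\emptyset$ under the null hypothesis.

*From edges to Gaussians.* For $g<t$, let $P_0=\mathcal N(0,\mathrm{Id}_2)$ and $P_1=\mathcal N(\vartheta,\mathrm{Id}_2)$, where $\vartheta=\sqrt{2m}\,\varepsilon G_{gt}(1,1)$. Then $\|\vartheta\|_2^2\le0.0048/\ln N$. Under either law, the log-likelihood ratio is Gaussian with mean $\pm\|\vartheta\|_2^2/2$ and variance $\|\vartheta\|_2^2$. It leaves $[-1/2,1/2]$ with the same probability under both laws, and this probability is at most $2N^{-6}$.

Let $P_0'$ and $P_1'$ be the two laws conditioned on the ratio staying in that interval. Then $P_1'\le e^{1/2}P_0'$, so $2P_0'-P_1'$ is a probability law. Draw from $P_1'$ if $\{g,t\}$ is an edge and from $2P_0'-P_1'$ otherwise, by rejection sampling. A pair inside $Q$ yields $P_1'$, and any other pair yields $P_0'$.

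Divide the two coordinates by $\sqrt{2m}$ and use them as entries $(g,t)$ and $(t,g)$ of a matrix $\hat W$. Draw its diagonal entries from $\mathcal N(\varepsilon,1/(2m))$. Up to total variation $o(1)$, the matrix $\hat W$ is $\varepsilon W$ plus independent $\mathcal N(0,1/(2m))$ entries.

*From Gaussians to samples.* Draw a uniform sign matrix $\mathbf x\in\{\pm1\}^{m\times N}$. With probability $1-o(1)$, all off-diagonal entries of $\mathbf x^\top\mathbf x$ are at most $\sqrt{6m\ln N}$ in absolute value, and so $\mathbf x\mathbf x^\top\preceq2m\,\mathrm{Id}$. With $\Xi$ an independent standard Gaussian $m\times N$ matrix, set
$$\mathbf Y=\mathbf x\hat W+\big(\mathrm{Id}-\mathbf x\mathbf x^\top/(2m)\big)^{1/2}\,\Xi.$$
Up to the same total variation error, given $\mathbf x$ the columns of $\mathbf Y-\varepsilon\mathbf xW$ are independent standard Gaussian vectors. The rows of $(\mathbf x,\mathbf Y)$ are therefore $m$ samples from (8). All steps take polynomial time, with real numbers computed to polynomially many bits.

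*The test.* Run the supposed algorithm on these data and count the indices $t$ with $\hat\beta_{tt}<\varepsilon$. With probability at least $0.9-o(1)$, the count is at most $K/4$ when $Q=\emptyset$ and at least $3K/4$ when $|Q|=K$. Comparing the count with $K/2$ contradicts the planted clique conjecture. ∎
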